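# The cost of learning the orbit in group-averaged Markov chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging a reversible kernel over the orbits of a fixed group action cannot decrease its absolute spectral gap. Choi, Lim and Wang proposed learning the action during the run: every $b$ steps, the $k$ visited states of lowest energy are placed in one orbit. We show that this rule can destroy rapid mixing. For all $k\ge2$, $b\ge1$ and $\varepsilon>0$, we construct bounded-degree Metropolis chains on $n$ states for which every predetermined schedule of orbits mixes in $O(\log n)$ steps, whereas the adaptive sampler needs $n^{1-\varepsilon}$ steps. The exponent $1$ is optimal, and a bias of constant size appears even when the sampler starts from an exact sample. For nearly uniform targets and a fixed small spectral gap, the worst-case exponent is of order $1/b$, up to a factor $\log^2(2b)$. We also prove a lower bound on every regular graph of large girth. Finally, the sampler mixes rapidly for every target if a new state must be twice as likely as the one it replaces.

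## 1 Introduction

Group averaging replaces a $\pi$-reversible kernel $P$ by $GPG$, where the Gibbs kernel $G$ resamples from $\pi$ within the current orbit of a group action. Building on Choi and Wang (2025), Choi, Lim and Wang (2025, Proposition 3.2) proved that this never reduces the absolute spectral gap. The choice of a good fixed partition has since been studied by Lim and Choi (2026) and Choi and Wang (2026a, b).

When the state space is too large to search, Choi, Lim and Wang (2025, Section 9.1) suggest learning the partition from the trajectory. The run is divided into blocks of length $b$, and after each block the $k$ best states seen so far become the only non-trivial orbit. Every kernel used has gap at least that of $P$. The orbit also changes only finitely often, so convergence is automatic. We ask the quantitative question: *if $P$ mixes rapidly, does the sampler that learns its own orbit mix rapidly too?*

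Existing results on adaptive Markov chain Monte Carlo do not decide this. Roberts and Rosenthal (2007) show that persistent adaptation can destroy convergence, and Łatuszyński and Rosenthal (2014) study kernels whose mixing times are unbounded. Neither occurs here. The lower bounds of Schmidler and Woodard (2010) rest on bottlenecks, and those of Brown and Rosenthal (2024) on heavy tails, both of which slow non-adaptive chains as well. Atchadé (2010) shows that reusing past samples can inflate asymptotic variance. Hermon and Peres (2018) show that lumping states in a fixed way can increase the mixing time by a factor $\log n$, although the result still obeys the spectral bound. In our examples that bound is $O(\log n)$ for every kernel, and the adaptation alone causes the slowdown.

Our results fall into four parts. First, let $n^{\nu(k,b,\gamma)+o(1)}$ be the worst adaptive mixing time over chains with gap at least $\gamma$ and nearly uniform target. For $k\geq2$ and $\gamma$ below an absolute constant, we prove
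$$
\frac{c_k}{b\log^2(2b)}\le \nu(k,b,\gamma)\le\min\Big\{1,\frac{2\log(2k/\gamma)}{\gamma b}\Big\},
\qquad \lim_{\gamma\downarrow0}\nu(k,b,\gamma)=1 .
$$
Thus even a single learned transposition can cause an exponential slowdown. Second, in the same examples a stationary start does not prevent a long-lasting bias. Third, every regular graph of girth $g$ and fixed degree at least three carries a Hamiltonian with adaptive mixing time at least $cg^{-1}\exp(c\sqrt{g/b})$. Fourth, a small change to the rule removes the slowdown.

The mechanism is as follows. The routes leading away from the best visited state are lined with states of slowly decreasing energy. Each of these in turn becomes the second-best visited state, joins the orbit, and gives $G$ a chance to send the sampler back. The sampler therefore keeps returning to the best state until it finds a better one, and so follows a long path that $P$ would leave at once. Long paths were used to slow down hill-climbing by Horn, Goldberg and Deb (1994). The difficulty here is that the sampler accepts worse states freely and that $P$ is reversible.

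Section 2 defines the sampler, and Section 3 proves the upper bounds. Section 4 analyses the trap, which Section 5 embeds in graphs of large girth. Section 6 links many traps together to obtain the polynomial lower bounds.

## 2 Preliminaries

Let $\mathcal X$ have $n\geq2$ states, let $F:\mathcal X\to\mathbb R$ be injective, and let $\pi\propto e^{-\beta F}$ with $\beta\ge0$. We call $x$ *better* than $z$ if $F(x)<F(z)$. The kernel $P$ is irreducible, $\pi$-reversible and lazy, that is, $P(x,x)\geq1/2$. Its spectral gap is $\gamma$. Put
$$
\kappa:=\pi_{\max}/\pi_{\min},\qquad \tau:=\lceil\gamma^{-1}\log(16/\pi_{\min})\rceil .
$$

### 2.1 Gibbs kernels with one non-trivial orbit

For non-empty $S\subseteq\mathcal X$, let $G_S$ resample from $\pi(\cdot\mid S)$ on $S$ and fix all other states. This is the Gibbs kernel of the group generated by a cycle on $S$. Since $G_S$ is an orthogonal projection, $K_S:=G_SPG_S$ has norm at most $1-\gamma$ on mean-zero functions. Hence, for any fixed $S_1,\dots,S_t$ with $t\ge\tau$,
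$$
\Big|\frac{K_{S_1}\cdots K_{S_t}(x,z)}{\pi(z)}-1\Big|\le\frac{(1-\gamma)^t}{\pi_{\min}}\le\frac1{16}. \tag{1}
$$

### 2.2 The adaptive sampler

Let $V_t:=\{X_0,\dots,X_t\}$, and call the multiples of $b$ *update times*. The orbit $\mathcal O_t$ consists of the $k$ best states of $V_{b\lfloor t/b\rfloor}$, or of all of them if there are fewer than $k$. One step is
$$
X_t\xrightarrow{\ G_{\mathcal O_t}\ }Y_t\xrightarrow{\ P\ }Z_t\xrightarrow{\ G_{\mathcal O_t}\ }X_{t+1}.
$$
A *contact* is an application of $G_{\mathcal O_t}$ to a state of $\mathcal O_t$. Between contacts the sampler is a $P$-chain. Each step discovers at most one state. That state is reached by a $P$-move, and the step ends there.

Let $\Delta_x(t):=\|\mathbb P_x(X_t\in\cdot)-\pi\|_{TV}$. As this need not be monotone in $t$, we define
$$
t_{\rm ad}:=\max_x\big|\{t\ge0:\Delta_x(t)>1/4\}\big| .
$$
For $k=1$ this is the usual mixing time of $P$. Our lower bounds show that $\Delta_x(t)>1/4$ on a whole initial interval, so they also apply to the first time at which the distance is small. Define
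$$
\nu(k,b,\gamma):=\limsup_{n\to\infty}\ \sup\frac{\log t_{\rm ad}}{\log n},
$$
where the supremum is over all instances on $n$ states with gap at least $\gamma$ and $\kappa\le2$.

**Remark 2.1.** We prove the lower bounds at $\beta=0$ for a symmetric $P$, so that $F$ only ranks the states. Let $P_\beta$ be the Metropolis chain with proposal $P$. Its gap and the law of $(X_t)_{t\le m}$ are continuous in $\beta$. Therefore, if $\Delta_x(t)\ge1/2$ for all $t\le m$ at $\beta=0$, then for all small $\beta>0$ we have $t_{\rm ad}>m$, $\kappa\le2$, and gap at least $\gamma/2$.

## 3 Upper bounds and a modified tuning rule

### 3.1 Counting changes of the orbit

The first bound uses the coupling of Roberts and Rosenthal (2007).

**Proposition 3.1.** *If an adaptive rule changes the orbit at most $N\ge1$ times, then $t_{\rm ad}\le6N\tau$. In particular, the sampler of Section 2.2 satisfies $t_{\rm ad}\le6n\tau$.*

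*Proof.* For $t\ge\tau$, let $p_t$ be the probability that the orbit changes during $(t-\tau,t)$. Couple the sampler with the chain whose orbit is frozen at time $t-\tau$. By (1), $\Delta_x(t)\le1/32+p_t$. Since $\sum_tp_t\le N\tau$, at most $5N\tau$ times have $p_t>7/32$. Adding the $\tau$ initial times gives the first claim. In Section 2.2, every change admits a state that has never been in the orbit, so we may take $N=n$. ∎

This suggests a *margin rule*. At each update time, examine the newly visited states one by one. Add a state if the orbit has fewer than $k$ members. Otherwise, let it replace the least likely member only if it is at least twice as likely. Each of the $k$ places is then filled at most $1+\log_2\kappa$ times, which gives the following.

**Corollary 3.2.** *For every $\pi$, $P$, $k$ and $b$, the margin rule satisfies $t_{\rm ad}\le6k(1+\log_2\kappa)\tau$.*

The margin rule still selects likely states: once the orbit is full, every examined state outside it is less than twice as likely as any member.

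### 3.2 Dependence on the block length

We return to the original rule. Set
$$
\Lambda:=k\kappa(\gamma^{-1}+\tau\pi_{\max}),\qquad\rho:=\Lambda^{-\tau/b-2}.
$$
The next lemma rests on the fact that one block can lower a hitting probability by at most the factor $\Lambda$, however long the block is.

**Lemma 3.3.** *Let $\mathcal B\neq\emptyset$ be determined at a stopping time, and suppose that from then on the orbits avoid $\mathcal B$ until the sampler enters it. Then the conditional expected time to enter $\mathcal B$ is at most $2\tau/(\rho\,\pi(\mathcal B))$.*

*Proof.* Fix $S$ disjoint from $\mathcal B$ with $|S|\le k$. For the $P$-chain, let $T_{\mathcal B}$ be the hitting time of $\mathcal B$ and $T_S^+$ the return time to $S$. For $j\le\tau$ put
$$
h_j(x):=\mathbb P^P_x(T_{\mathcal B}\le j),\qquad e_j(z):=\mathbb P^P_z(T_{\mathcal B}\le j,\ T_{\mathcal B}<T_S^+).
$$
We have $\sum_{i<\tau}P^i(w,z)\le\sum_{i<\tau}P^i(z,z)\le\gamma^{-1}+\tau\pi_{\max}$. Decomposing at the last visit to $S$ before $T_{\mathcal B}$ therefore gives
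$$
h_j(w)\le(\gamma^{-1}+\tau\pi_{\max})\sum_{z\in S}e_j(z),\qquad w\in S. \tag{2}
$$
We claim that, for $1\le u\le j$,
$$
\mathbb E_x^{K_S}\,h_{j-u}(X_{u\wedge T_{\mathcal B}})\ge\Lambda^{-1}h_j(x). \tag{3}
$$
The $K_S$-chain follows $P$ until it first lands in $S$, and $h_{j-i}(X_{i\wedge T_{\mathcal B}})$ is a $P$-martingale. Suppose it lands at $w\in S$ at time $i\le u$, before reaching $\mathcal B$.

If $i<u$, the next step starts its $P$-move from each $z\in S$ with probability at least $1/(k\kappa)$. Keeping only the paths that do not return to $S$, we see that the conditional expectation in (3) is at least $(k\kappa)^{-1}\sum_ze_{j-i}(z)$. By (2), this is at least $\Lambda^{-1}h_{j-i}(w)$. If $i=u$, the final resampling returns $w$ with probability at least $1/(k\kappa)\ge1/\Lambda$. Optional stopping now proves (3).

Any $\tau$ consecutive steps meet at most $\tau/b+2$ blocks, and $h_\tau\ge\pi(\mathcal B)/2$ by (1). Iterating (3), the sampler enters $\mathcal B$ within $\tau$ steps with conditional probability at least $\rho\,\pi(\mathcal B)/2$. The lemma follows by repeating this. ∎

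**Theorem 3.4.** *There is an absolute constant $C$ such that*
$$
t_{\rm ad}\le b+Ck\kappa^2\tau^2\Lambda^{2\tau/b+4}.
$$

*Proof.* Let $w:=\lceil100\tau/\rho\rceil$, and let $\mathcal A$ consist of the $\lfloor n/(64\kappa w)\rfloor$ best states. If $|\mathcal A|<2k$, then $n<128k\kappa w$ and Proposition 3.1 suffices.

Otherwise $\pi(\mathcal A)\le1/(64w)$, and any half of $\mathcal A$ has mass at least $1/(256\kappa^2w)$. Apply Lemma 3.3 at most $k$ times to the unvisited part of $\mathcal A$. The expected time to visit $k$ of its states is at most $t_1:=512k\kappa^2w\tau/\rho$. Fix $t\ge16t_1+b+w$. With probability at least $15/16$, all orbits from time $t-w$ onwards lie in $\mathcal A$.

Let $\mathcal B:=\{x:\mathbb P_x^P(T_{\mathcal A}\le w)\le1/16\}$. This set is disjoint from $\mathcal A$, and $\pi(\mathcal B^c)\le16(w+1)\pi(\mathcal A)\le1/2$. By Lemma 3.3, the sampler enters $\mathcal B$ during $[t-w,t-\tau]$ except with conditional probability $4/99<1/16$. It then agrees with a $P$-chain until time $t$, except with probability $1/16$. By (1), $\Delta_x(t)\le3/16+1/32<1/4$. ∎

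## 4 Trapping the sampler on a comb

From now on $k\ge2$, $\beta=0$ and $P$ is symmetric. A contact then returns any prescribed member of the orbit with probability at least $1/k$.

A *comb* is a tree $\mathcal K$ on a subset of $\mathcal X$, built as follows. It contains a rooted tree of depth $D$, whose vertices are called *anchors*. Each anchor is the root of a further tree of height $H$, called its *ramp*, and the ramps are disjoint. The vertices other than anchors are *ramp states*.

For $z\in\mathcal K$, the *depth* $r(z)$ is the depth of its anchor, and $h(z)$ is its height in the ramp. Given an integer $A$, define the *level*
$$
\ell(z):=\begin{cases}-r(z),&h(z)=0,\\ -r(z)-1+h(z)/A,&h(z)\ge1.\end{cases}
$$
We require the following conditions, with parameters $\alpha>0$ and $\epsilon\ge0$.

1. **Order.** States of higher level are better.
2. **Ramps.** At heights $0<h<H$, the kernel $P$ stays put or follows an edge of $\mathcal K$. The height rises with probability $p_+$ and falls with probability $p_-$. These depend only on the ramp, and satisfy $p_+\ge2p_-$ and $p_+-p_-\ge\alpha$.
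3. **Anchors.** At an anchor of depth $0<r<D$, the kernel $P$ stays put, follows an edge of $\mathcal K$, or leaves $\mathcal K$. It moves to the parent with probability at least $\alpha$, enters the ramp with probability at least $\alpha$, and leaves with probability at most $\epsilon$. Moreover $P\Psi\le\Psi$ there, where $\Psi:=2^{r-h}\mathbf 1_{\mathcal K}$.

Condition 2 gives $P\Psi\le\Psi$ at heights $0<h<H$ as well.

When $V_t\cap\mathcal K$ is connected and contains an anchor, there is a unique visited anchor of least depth. We call it the *leader*, and we call the discovery of its parent an *advance*. An update time $t$ is *clean at depth $r_0$* if:

- (i) $V_t\cap\mathcal K$ is connected, the leader has depth $r_0$, and visited states outside $\mathcal K$ are worse than all states of $\mathcal K$;
- (ii) all visited ramp states have level at most $-r_0-1+b/A$;
- (iii) $X_t$ and all members of $\mathcal O_t$ lie in $\mathcal K$ at depth at most $r_0+k$.

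If $X_0$ is an anchor, then time $0$ is clean. Later clean times are produced by a *flush*. In a flush, the sampler starts at the leader and advances on $k$ consecutive steps. If it is not then at an update time, it enters the ramp of the new leader and stays at positive height until the next one.

**Lemma 4.1.** *Let $b<H$. Suppose that at a stopping time (i) holds with $k<r_0<D$, the sampler is at the leader, and every visited ramp state has lower level than the leader. Then a flush occurs with conditional probability at least $q:=(\alpha/k)^k\alpha/2$, and it ends at a time that is clean at depth $r_0-k$.*

*Proof.* Each advance has probability at least $\alpha/k$. After the $k$th advance, no contact can occur in the new ramp before the next update time. The sampler enters this ramp with probability at least $\alpha$, and avoids its anchor with probability at least $1-p_-/p_+\ge1/2$.

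The $k$ new anchors are better than every earlier state. The next orbit therefore consists of states found during the flush, which gives (iii). The new ramp states have height below $b$, which gives (ii). Property (i) is preserved. ∎

**Proposition 4.2.** *There are constants $C_0\in\mathbb N$ and $C_1\ge1$, depending only on $k$ and $\alpha$, with the following property. Let $L\in\mathbb N$, and let*
$$
A=C_0bL,\qquad H=3C_0LA=3C_0^2bL^2. \tag{4}
$$
*Suppose that a stopping time is clean at depth $r_0\in[H,D-H]$. Then, with conditional probability at least $1-C_1H(2^{-L}+\epsilon)$, the sampler stays in $\mathcal K$ until a later time that is clean at a depth in $(r_0-H,r_0)$.*

*Proof.* Take $C_0\ge2k+2$. Consider the *round* that lasts until the first clean time of smaller depth, or until one of the following failures:

- (F1) a $P$-move leaves $\mathcal K$;
- (F2) the sampler reaches depth $r_0+2k+L$;
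- (F3) the round contains $C_0L$ advances;
- (F4) a visited ramp state has level at least that of the current leader.

During the round, $V_t\cap\mathcal K$ stays connected and the leader is the best visited state. The sampler and the members of its orbit have depths in $(0,D)$ and heights less than
$$
A(C_0L+2k+L+1)\le H-b. \tag{5}
$$
Conditions 2 and 3 therefore apply throughout.

*Bound on (F3).* By Lemma 4.1, each of the advances numbered $1,\,k+2,\,2k+3,\dots$ begins a flush with conditional probability at least $q$. Each attempt is decided before the next begins, and a flush ends the round. The number of advances is thus dominated by $k+1$ times a geometric variable of parameter $q$. For large $C_0$, (F3) has probability at most $2^{-L}$.

*Bound on (F4).* Fix a leader $v$, of level $\ell$. When $v$ becomes the leader, or when the round starts, all visited ramp levels are at most $\ell-1+b/A$. Beyond this value their maximum rises in steps of $1/A$. For $j>b$, let $t_j$ be the time at which it reaches $\ell-1+j/A$, if this happens while $v$ is the leader. Then $X_{t_j}$ is newly discovered, and its descendants in the ramp are unvisited.

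Suppose that $j+b\le A$, and let $u$ be the first update time at or after $t_j$. Consider two events for a random walk with the height increments of this ramp:

- it stays strictly above its initial height during $(t_j,u]$;
- its height at time $u$ exceeds all its heights during $[t_j,u)$.

The first has probability at least $p_+-p_-\ge\alpha$. So does the second, by reversing the increments. Both are increasing events in independent increments, so Harris's inequality shows that they occur together with probability at least $\alpha^2$. On the first event there is no contact before time $u$, so the sampler follows this walk.

When both events occur, $v$ and $X_u$ are the two best visited states, so both lie in $\mathcal O_u$. The next step is then an advance with probability at least $\alpha/k$. This trial has success probability at least $\alpha^3/k$ and is decided before $t_{j+b+1}$. Taking $j=b+1,2(b+1),\dots$ gives at least $C_0L/2-2$ trials, all of which must fail if (F4) is to occur under $v$. There are at most $C_0L$ leaders, so for large $C_0$,
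$$
\mathbb P(\mathrm{F4})\le C_0L\,(1-\alpha^3/k)^{C_0L/2-2}\le2^{-L}.
$$

*Length of the round.* Let $T$ be this length, and let $C$ denote constants depending only on $k$ and $\alpha$. After $b$ steps without an advance, the leader belongs to the orbit, and it remains there until the next advance.

A $P$-chain started at the current state climbs a ramp to height $H$ within $CH$ steps with probability at least $\alpha/4$. Indeed, it stays above its initial height with probability at least $\alpha/2$, and Chebyshev's inequality bounds the time taken. By (5), the sampler cannot follow this whole climb within the round. Hence, with probability at least $\alpha/4$, these $CH$ steps contain a contact, an advance or the end of the round.

A contact is followed at once by an advance with probability at least $\alpha/k^2$. The conditional expected wait for an advance or the end of the round is therefore at most $CH$. The expected number of advances is at most $(k+1)/q$, so $\mathbb ET\le CH$.

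*Bounds on (F1) and (F2).* Condition 3 gives $\mathbb P(\mathrm{F1})\le\epsilon\,\mathbb ET$.

Every orbit member during the round has level at least $-r_0-2k$. To see this, note that the initial members have level above $-r_0-k-1$. Levels change by at most $1$ along an edge, so the at most $k-1$ discoveries needed to fill the orbit each lose at most one level. Replacements only improve it.

Since $\Psi\le2^{-\ell}$, we have $\Psi\le2^{r_0+2k}$ at the start and after each contact. A $P$-move does not increase $\Psi$ in expectation, and there are at most $2T$ contacts. Failure (F2) occurs at an anchor where $\Psi=2^{r_0+2k+L}$. Optional stopping gives $\mathbb P(\mathrm{F2})\le(1+2\,\mathbb ET)2^{-L}$. Adding the four bounds completes the proof. ∎

## 5 Regular graphs of large girth

**Theorem 5.1.** *For $d\ge3$ and $k\ge2$ there is $c>0$ with the following property. Let $P$ be the lazy simple random walk on any finite connected $d$-regular graph of girth $g$, and let $b\geq1$. Then there is a Hamiltonian $F$ for which*
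$$
t_{\rm ad}\ge c\,g^{-1}\exp\big(c\sqrt{g/b}\big).
$$

*Proof.* Take $\alpha=1/(2d)$, and let $L\ge0$ be the largest integer for which $H\le g/8$ in (4). Since $t_{\rm ad}\geq1$, by decreasing $c$ we may assume that $g$ is large, $L\geq1$ and $N:=\lfloor2^L/(4C_1H)\rfloor\ge1$. Put $D:=(N+2)H$, so that $D\le2^{O(\sqrt g)}$.

Let $v_0,\dots,v_D$ be a non-backtracking random walk. Lift it to the $d$-regular tree and take the $H$-neighbourhood of the lifted path. If this neighbourhood does not project injectively, then $\operatorname{dist}(v_i,v_j)\le2H$ for some $j-i\ge3g/4$.

Put $f:=\lfloor(g-1)/2\rfloor$. Given the walk up to time $j-f$, the vertex $v_j$ is uniform on $(d-1)^f$ vertices. A ball of radius $2H$ has at most $3(d-1)^{2H}$ vertices. The projection thus fails to be injective with probability at most $3(D+1)^2(d-1)^{1-g/4}<1$.

Choose a path for which it is injective, and let $\mathcal K$ be the image, with anchors $v_i$ and root $v_0$. Choose $F$ to satisfy condition 1. Condition 2 holds with $p_+=(d-1)/(2d)$ and $p_-=1/(2d)$. Condition 3 holds with $\epsilon=0$, because $2d(P\Psi/\Psi-1)=1-\frac12-\frac{d-2}2\le0$ at interior anchors.

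Start at $v_{D-H}$ and apply Proposition 4.2 $N$ times. With probability at least $3/4$, the sampler stays in $\mathcal K$ until time $N$. Since $n\geq(d-1)^f$, we have $|\mathcal K|\le3(D+1)(d-1)^H\le n/4$. The distance to $\pi$ is therefore at least $1/2$ for all $t\le N$. ∎

There are regular graphs of fixed degree with gap bounded below and girth of order $\log n$ (Lubotzky, Phillips and Sarnak, 1988). Theorems 3.4 and 5.1 therefore locate the block length needed for rapid mixing up to a factor $\log\log n$.

**Corollary 5.2.** *Fix $k\ge2$, and consider chains with $\kappa\le2$ and gap bounded below. If $\log n/\log\log n\le b\le\log n$, then $t_{\rm ad}\le(\log n)^{O(1)}$. If $b=o(\log n/(\log\log n)^2)$, then $t_{\rm ad}$ can exceed every power of $\log n$.*

## 6 Polynomial lower bounds on expanders

In a single comb, one failure releases the sampler. We now arrange for a failure to drop it slightly deeper into another comb, where it can recover the lost ground.

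### 6.1 The construction

Take $\alpha=1/40$, and define $A$ and $H$ by (4). The further parameters are positive integers $W$ and $s$, and reals $\chi>0$ and $\theta\in(0,1]$. Write $\lambda:=\min\{2,2^{s/(2W)}\}$. We require
$$
s\ge H,\qquad2^{-H}\le\chi\le2^{H+1},\qquad\chi2^{-s/W}\le2^{-L}, \tag{6}
$$
$$
\frac\theta W+\frac\theta s+\theta^2\le2\Big(1-\frac1\lambda\Big)^2\frac{\chi}{1+\chi}, \tag{7}
$$
$$
\theta s\ge C_2H,\qquad C_2sH\le2^L. \tag{8}
$$
Here $C_2$ is a large integer, depending only on $k$, that is determined by the proofs below. We use two choices.

- **Choice I.** Let $W=1$, $\chi=2^{H+1}$, $s=12C_2H$, $\theta=1/12$ and $L=\lceil C_3\log(2b)\rceil$, with $C_3=C_3(k)$ large.
- **Choice II.** Given an integer $Q\geq1$, let $s=2^{2L/3}$, $W=Qs$, $\chi=2^{-L}$ and $\theta=2^{-3L/5}$. Here $L$ is a multiple of $3$, large in terms of $k$, $b$ and $Q$.

Both satisfy (6) and (8), because $H=3C_0^2bL^2$. In Choice I, the left side of (7) is at most $1/4$ and the right side is at least $1/4$. In Choice II, the left side is at most $3\cdot2^{-6L/5}$ and the right side is at least $c_Q2^{-L}$.

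These parameters now stay fixed while an integer $R$ tends to infinity. The integer $m$ will be chosen in Section 6.3. Let $\omega_r:=2^{r/W-\lfloor r/W\rfloor}\in[1,2)$, and build a weighted graph as follows.

1. **Anchors.** Take a rooted tree of depth $R$ in which a vertex of depth $r$ has two children if $W$ divides $r+1$, and one otherwise. The edge from a vertex of depth $r$ to its parent has conductance $\omega_r/2$. Each *stage* $y=0,\dots,m$ contains a copy of this tree.
2. **Terminal anchors.** Let $\mathcal C$ consist of the anchors of depth greater than $R-s$, together with all anchors of stage $m$. Add to $\mathcal C$ a graph whose degrees are at most an absolute constant $d_0$ and whose edge expansion is at least an absolute constant (see Hoory, Linial and Wigderson, 2006). Its edges have conductance $1/d_0$.
3. **Ramps.** To each non-terminal anchor of depth $r$, attach a complete binary tree of height $H$ with conductances $\omega_r$. The ramp belongs to the stage of its anchor.
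4. **Links.** For each non-terminal anchor $v$ of depth $r$, take its copy in the next stage, and the descendants of that copy at depth $r+s$. Join every leaf of the ramp of $v$ to all these descendants. These links have equal conductances, with total $\chi\omega_r$.

In each tree, the weights $\omega_r$ of the anchors at depth $r$ sum to $2^{r/W}$. An anchor of depth $r<R$ therefore has total conductance $2^{1/W}\omega_r/2$ to its children. The incoming links of an anchor of depth $r$, if it has any, have total conductance $\chi2^{-s/W}\omega_r$.

By (6), all weighted degrees are at most $10$. Let $P$ cross each edge with probability equal to its conductance divided by $20$. Then $P$ is lazy and symmetric, and its degrees are bounded independently of $R$. Also $n\asymp m2^{R/W}$, with constants independent of $R$ and $m$.

Choose $F$ so that, among non-terminal states, later stages are better, and higher levels are better within each stage. The non-terminal states of a stage $y<m$ then form a comb with $D=R-s$ and $\epsilon=2^{-L}$. For the inequality in condition 3, the children contribute at most $\omega_r$ to $20(P\Psi/\Psi-1)$, the ramp contributes $-\omega_r$, and the other terms are non-positive.

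**Lemma 6.1.** *The gap of $P$ is bounded below independently of $R$ and $m$. In Choice I, the bound is an absolute constant.*

*Proof.* Write $\partial U$ for the total conductance leaving a set $U$. We first show that $\partial U\ge c|U|$ when $U\cap\mathcal C=\emptyset$. Orient anchor edges away from the root, ramp edges upwards, and links towards the next stage.

In Choice I, the outgoing conductance exceeds the incoming conductance by at least $1$ at every non-terminal state. Summing over $U$ gives $\partial U\ge|U|$.

In Choice II, the same argument on anchor edges alone shows that $U$ contains at most $2\,\partial U/(2^{1/W}-1)$ anchors. A ramp has fewer than $2^{H+1}$ states. If it meets $U$, then either its anchor is in $U$ or it contains a boundary edge, of conductance at least $1$. This proves the claim.

For general $U$, pass to the complement if necessary so that $|U\cap\mathcal C|\le|\mathcal C|/2$. Then
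$$
\partial U\ge c'|U\cap\mathcal C|,\qquad\partial U\ge c|U\setminus\mathcal C|-10|U\cap\mathcal C| ,
$$
where $c'$ is absolute. Thus $\partial U\ge c''|U|$, and Cheeger's inequality applies. ∎

### 6.2 The depth lost in one stage

Let $\sigma_y$ be the time of the first visit to stage $y$, and $\zeta$ that of the first visit to $\mathcal C$. These times are almost surely finite, because the orbit is eventually constant and each $K_S$ is irreducible. Put $I_y:=[\sigma_y,\sigma_{y+1}\wedge\zeta]$.

The *offset* of a state $z$ in stage $y$ is $\xi(z):=r(z)-sy$. It is constant along ramps and links. Within the comb of one stage,
$$
z\text{ better than }z'\quad\Longrightarrow\quad\xi(z)\le\xi(z')+H/A\le\xi(z')+s. \tag{9}
$$

**Lemma 6.2.** *Let $t$ be a stopping time with $\sigma_y\le t<\sigma_{y+1}\wedge\zeta$, and assume that $y=0$ or $|V_t|\geq k$. Suppose that $X_t$, the members of $\mathcal O_t$ and the $k$ best states of $V_t$ lie in stages $y-1$ and $y$, with offsets at most $\xi^*$. Let $M$ be the maximum of $\xi^*$ and the offsets visited during $[t,\sigma_{y+1}\wedge\zeta]$. Then, conditionally on the past,*
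$$
\mathbb E\,e^{\eta(M-\xi^*)/s}\le\Big(\frac{e^{2\eta}}{1-\eta}\Big)^{k+1},\qquad0<\eta<1 .
$$

*Proof.* *A superharmonic function.* Define $\varphi:\mathbb Z\to(0,\infty)$ by $\varphi(0)=1$ and
$$
\varphi(\xi+1)/\varphi(\xi)=1+\theta j/s,\qquad j=\xi\bmod s\in\{0,\dots,s-1\}.
$$
Then $\varphi$ is non-decreasing and $\varphi(\xi+s)\ge e^{\theta(s-1)/4}\varphi(\xi)$. Let $\psi=\lambda^{-i}$ on the anchors of stage $i$, and extend it harmonically to the ramp states. Thus $\lambda^{-i-1}\le\psi\le\lambda^{-i}$ on stage $i$.

We claim that $\Phi:=\varphi(\xi)\psi$ satisfies $P\Phi\le\Phi$ outside $\mathcal C$. It is harmonic at ramp states. At an anchor of depth $r$, consider the quantity $20(P\Phi/\Phi-1)/\omega_r$. If $j\ge1$, the anchor edges contribute
$$
\frac12\Big(2^{1/W}\frac{\theta j}s-\frac{\theta(j-1)/s}{1+\theta(j-1)/s}\Big)\le\frac12\Big(\frac\theta W+\frac\theta s+\theta^2\Big).
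$$
If $j=0$, as at every root, their contribution is non-positive.

By symmetry, the ramp and its links have effective conductance $c_*\omega_r$, where $c_*=(1-2^{-H}+1/\chi)^{-1}\geq\chi/(1+\chi)$. The ramp and the incoming links together contribute at most
$$
c_*\big(\lambda^{-1}-1+2^{-s/W}(\lambda-1)\big)\le-c_*(1-1/\lambda)^2 .
$$
The claim follows from (7).

*The number of contacts.* All orbits in the interval lie in stages $y-1$ and $y$. From any state in these stages, the sampler can reach $\mathcal C$ or stage $y+1$ by climbing at most two ramps and crossing at most two links. From a leaf, $P$ crosses a link with probability at least $2^{-2H}/20$. Each resampling leaves the state unchanged with probability at least $1/k$. The interval therefore ends within $2H+2$ steps with probability at least $e^{-CH}$, where $C=C(k)$. After enlarging $C$, the conditional expected number of remaining contacts is always at most $e^{CH}$.

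*The offsets in the orbit.* Split the interval at the times when the first $k$ distinct states of stage $y$ appear among $X_t,X_{t+1},\dots$. This gives at most $k+1$ pieces. At the start of a piece, let $\bar\xi$ be the maximum of $\xi^*$ and the offsets seen since time $t$.

Every orbit member during the piece has offset at most $\bar\xi+s$. Indeed, a newly admitted state of stage $y-1$ is better than one of the $k$ best states of $V_t$, which must also lie in stage $y-1$. A newly admitted state of stage $y$ is either one of the $k$ states used for splitting, or is discovered after all of them and is better than one of them. In each case (9) gives the bound. The remaining members are covered by the hypothesis.

Thus $\Phi\le\varphi(\bar\xi+s)\lambda^{1-y}$ at the start of the piece and after each contact, while $\psi\ge\lambda^{-y-1}$ throughout. By optional stopping, for each integer $j\geq1$ the probability of reaching offset $\bar\xi+(j+1)s$ in the piece is at most
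$$
\lambda^2(1+e^{CH})e^{-j\theta(s-1)/4}\le e^{-j}.
$$
The last inequality follows from (8) when $C_2$ is large. The increase of the running maximum in each piece, divided by $s$, is therefore conditionally dominated by $2$ plus a standard exponential variable. This proves the lemma. ∎

**Lemma 6.3.** *Suppose that the sampler starts at an anchor in a stage before $y$, and that $\sigma_y<\zeta$. Then Lemma 6.2 applies at $t=\sigma_y$ with $\xi^*=\xi(X_{\sigma_y})$.*

*Proof.* The sampler arrives through a link from a ramp of stage $y-1$. This ramp has offset $\xi^*$, and we write $r$ for its depth. Before $\sigma_y$ it can be entered only at its anchor, so the path to the leaf was discovered in order. When $\mathcal O_{\sigma_y}$ was formed, this path had been visited up to height $H-b$.

It follows that all states named in Lemma 6.2, other than $X_{\sigma_y}$, lie in stage $y-1$ and have level at least $-r-1+(H-b-k)/A$. A state of depth greater than $r$ has level at most $-r-1+(H-A)/A$. This is smaller, because $A>b+k$. ∎

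### 6.3 The worst-case exponent

**Theorem 6.4.** *There is an absolute constant $\gamma_0>0$ such that, for all $k\ge2$, $b\ge1$ and $0<\gamma\le\gamma_0$,*
$$
\frac{c_k}{b\log^2(2b)}\le\nu(k,b,\gamma)\le\min\Big\{1,\frac{2\log(2k/\gamma)}{\gamma b}\Big\},
$$
*where $c_k>0$ depends only on $k$. Moreover, $\nu(k,b,\gamma)\to1$ as $\gamma\downarrow0$. Both lower bounds are attained by bounded-degree Metropolis chains.*

*Proof.* The upper bound follows from Proposition 3.1 and Theorem 3.4, since $\tau\le\gamma^{-1}\log(32n)+1$ and $\Lambda\le2k/\gamma+o(1)$.

For the lower bounds, take $q$ from Lemma 4.1. Choose $\eta\in(0,1)$ and then $N\in\mathbb N$, both depending only on $k$, such that
$$
B:=e^\eta\Big(\frac{e^{2\eta}}{1-\eta}\Big)^{k+1}\le1+\frac q8,\qquad2e^{-\eta N}\le\frac q8 .
$$
Take $C_2\ge4C_1N$ and $m:=\lfloor e^{\eta R/(2s)}\rfloor$, and start at the root of stage $0$. For $y<m$ put
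$$
r_y:=r(X_{\sigma_y}),\qquad E_y:=\{\sigma_y<\zeta,\ r_i\le R-2s\text{ for all }i\le y\},\qquad U_y:=e^{\eta r_y/s}\mathbf 1_{E_y}.
$$

Let $y+1<m$, and condition on the past at time $\sigma_y$, on the event $E_y$. Lemma 6.2 applies with $\xi^*=\xi(X_{\sigma_y})$, directly if $y=0$ and by Lemma 6.3 otherwise. Put $J:=1+(M-\xi^*)/s$. Every depth visited during $I_y$ is at most $r_y+sJ$, and $\mathbb Ee^{\eta J}\le B\le2$.

Suppose that $r_y\ge(N+2)s$. Call the stage *successful* if it begins with a flush and the sampler then stays in its comb until a time that is clean at depth at most $r_y-Ns-k$. This takes at most $Ns$ rounds. By Lemma 4.1, Proposition 4.2 and (8), success has probability at least
$$
q\,(1-2C_1NsH2^{-L})\ge q/2 .
$$
At the final clean time, Lemma 6.2 applies again with $\xi^*-Ns$ in place of $\xi^*$. Success therefore contributes at most $Be^{-\eta N}\le q/8$ to the conditional mean of $U_{y+1}/U_y$. Since $e^{\eta J}\ge1$, its complement contributes at most $B-q/2$. The total is at most $1-q/4$.

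If instead $r_y<(N+2)s$, the conditional mean of $U_{y+1}$ is at most $2e^{\eta(N+2)}$. Hence
$$
\mathbb EU_{y+1}\le(1-q/4)\,\mathbb EU_y+2e^{\eta(N+2)}, \tag{10}
$$
so that $\mathbb EU_y\le C_4:=8e^{\eta(N+2)}/q$. Markov's inequality also gives, for every $r$,
$$
\mathbb P(E_y,\text{ and a depth greater than }r\text{ is visited during }I_y)\le2e^{-\eta r/s}\,\mathbb EU_y . \tag{11}
$$
On $E_y\setminus E_{y+1}$, a depth greater than $R-2s$ is visited during $I_y$. Summing (11) over $y$ shows that $\mathbb P(E_{m-1})\to1$ as $R\to\infty$.

On $E_{m-1}$, each stage takes at least $H+1\ge9$ steps. Up to time $m$, the sampler is then confined to stages $y\le m/8$, whose total mass is at most $1/4$. For large $R$, its distance to $\pi$ is thus at least $1/2$ at all times $t\le m$. Since $n\asymp m2^{R/W}$,
$$
\lim_{R\to\infty}\frac{\log m}{\log n}\ge\frac{\eta}{\eta+2s/W}. \tag{12}
$$
In Choice I, $s/W=O_k(b\log^2(2b))$ and the gap is at least an absolute constant. In Choice II, $s/W=1/Q$, so the right side of (12) tends to $1$ as $Q\to\infty$. For each $Q$, the gap is bounded below by Lemma 6.1. Remark 2.1 extends both examples to small $\beta>0$. ∎

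### 6.4 Starting from stationarity

A predetermined schedule of orbits preserves $\pi$ exactly. On the same examples, the adaptive sampler moves away from $\pi$ and stays away for polynomially many steps.

**Proposition 6.5.** *For either choice of parameters, there is $\delta>0$ such that, for all large $R$, the sampler with $X_0\sim\pi$ satisfies*
$$
\|\mathbb P(X_t\in\cdot)-\pi\|_{TV}\ge\delta\qquad\text{for all }(\log n)^2\le t\le m .
$$

*Proof.* Fix an integer $j\geq2$ with $8q^{-1}e^{-\eta(j-2)}\le1/8$. Consider the event that $X_0$ is an anchor of depth $R-(j+1)s$ in some stage $y_0-1<m/2$, and that the sampler climbs straight up its ramp and crosses a link. Its probability is at least some $\delta_0>0$ independent of $R$.

Condition on this event and on $y_0$, and define $E_y$ using the stages from $y_0$ onwards. By (10),
$$
\mathbb EU_y\le(1-q/4)^{y-y_0}e^{\eta(R/s-j)}+C_4 .
$$
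Summing (11) with $r=R-2s$ gives $\mathbb P(E_{m-1})\ge3/4$ for large $R$. Now sum it with $r=R-R^{1/4}$ over $y\ge y_1:=y_0+\lceil\sqrt R\rceil$. This shows that on $E_{m-1}$, outside an event of probability $o(1)$, the depth stays at most $R-R^{1/4}$ during $[\sigma_{y_1},\sigma_{m-1}]$. Also $\sigma_{m-1}>m$ on $E_{m-1}$.

Since $\pi(\mathcal C)$ is bounded below, (1) shows that a $P$-chain reaches $\mathcal C$ in expected time $O(R)$ from any state. The expected number of contacts in $I_y$ is bounded by the proof of Lemma 6.2, so $I_y$ has expected length $O(R)$. As $\log n\asymp R$, Markov's inequality gives $\mathbb P(E_{m-1},\ \sigma_{y_1}>(\log n)^2)=o(1)$.

At each time in the stated range, the sampler therefore has depth at most $R-R^{1/4}$ with unconditional probability at least $2\delta_0/3$. The states of such depth have $\pi$-mass $o(1)$, so $\delta=\delta_0/2$ works. ∎

**Remark 6.6.** The lower bounds use specially designed Hamiltonians at high temperature, and make no claim about any particular spin system. We have not determined whether the factor $\log^2(2b)$ in Theorem 6.4, or the dependence on $\kappa$ in Theorem 3.4, is necessary.

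## References

Y. F. Atchadé (2010). A cautionary tale on the efficiency of some adaptive Monte Carlo schemes. *Annals of Applied Probability* 20, 841–868.

A. Brown and J. S. Rosenthal (2024). Upper and lower bounds on the subgeometric convergence of adaptive Markov chain Monte Carlo. arXiv:2411.17084.

M. C. H. Choi, R. J. Y. Lim and Y. Wang (2025). Group-averaged Markov chains II: tuning of group action in finite state space. arXiv preprint, December 2025.

M. C. H. Choi and Y. Wang (2025). Group-averaged Markov chains: mixing improvement. arXiv:2509.02996.

M. C. H. Choi and Y. Wang (2026a). Spectral partitioning for $k$-block averaging kernels of finite Markov chains. arXiv:2608.21466.

M. C. H. Choi and Y. Wang (2026b). Bregman projections and partition design for accelerating finite Markov chains. arXiv:2610.39239.

J. Hermon and Y. Peres (2018). On sensitivity of mixing times and cutoff. *Electronic Journal of Probability* 23.

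S. Hoory, N. Linial and A. Wigderson (2006). Expander graphs and their applications. *Bulletin of the American Mathematical Society* 43, 439–561.

J. Horn, D. E. Goldberg and K. Deb (1994). Long path problems. In *Parallel Problem Solving from Nature III*, 149–158.

K. Łatuszyński and J. S. Rosenthal (2014). The containment condition and AdapFail algorithms. *Journal of Applied Probability* 51, 1189–1195.

R. J. Y. Lim and M. C. H. Choi (2026). Optimising two-block averaging kernels to speed up Markov chains. arXiv:2603.10318.

A. Lubotzky, R. Phillips and P. Sarnak (1988). Ramanujan graphs. *Combinatorica* 8, 261–277.

G. O. Roberts and J. S. Rosenthal (2007). Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms. *Journal of Applied Probability* 44, 458–475.

S. C. Schmidler and D. B. Woodard (2010). Lower bounds on the convergence rates of adaptive MCMC methods. ORIE technical report, Cornell University.
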